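# Gossip Learning with Agent-Level Privacy: Exact Regret Asymptotics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ agents that learn a common $d$-dimensional parameter from i.i.d. data streams by gossiping over a connected graph. Features, messages and reported estimates are public, and each agent requires $\epsilon$-differential privacy for its *entire* label stream. We consider regular parametric models of fixed dimension, including Gaussian linear regression, and a known horizon $T\to\infty$. We show that the smallest regret (cumulative Fisher-weighted squared error) attainable with probability tending to one is
$$(1+o(1))\left[\frac{d\ln T}{N}+\frac{(d\ln T)^2}{N\kappa(\epsilon)-d\ln T}\right],$$
where $\kappa$ is an explicit function. Regret is counted after a burn-in of $T^{o(1)}$ steps. We assume $N=T^{o(1)}$, $N\kappa(\epsilon)\ge(1+c)\,d\ln T$ for a fixed $c>0$, and either $\epsilon\gg\ln\ln T$ or $N\min(1,\epsilon^2)\gg\ln T\ln\ln T$. The lower bound covers all interactive protocols. It is attained by an algorithm called *private gossip filtering*, which sends $O(d)$ numbers per message. For $\epsilon\gg\ln\ln T$ and $(1+c)/2\le N\epsilon/(d\ln T)\le1$, we also determine the regret with a trusted server, whose privacy term is smaller by a factor $N$.

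## 1 INTRODUCTION

Gossip algorithms [5] let a network pool information through pairwise exchanges, with no coordinator. When data arrive as streams, one would like every agent to learn, at every time, almost as fast as if it saw all the data. Privacy makes this difficult, since an agent must then keep talking about the same growing data set.

Liu, Liu and Başar [20] posed this problem for linear regression with public features and private labels. They estimated that perturbing every update would give a privacy loss growing like $\epsilon\log t$, and therefore perturbed each label once. This protects a single label. For an agent's whole stream of $T$ labels, the guarantee degrades to $\epsilon T$.

Protecting all the data of a participant is known as user-level privacy [19]. For a single release without a trusted party, Kent, Berrett and Yu [17] found the rates of mean estimation up to logarithmic factors, and showed that the error cannot vanish when $N$ and $\epsilon$ are fixed. For continual release with a trusted server, George et al. [14] matched the single-release rates up to logarithmic factors, and Kalinin et al. [16] gave algorithms based on matrix factorization. These results do not say whether being accurate at all times costs more than being accurate once. Regret is itself logarithmic, so they do not determine its order either.

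We determine the optimal regret, including its leading constant, under the assumptions of Section 2. Two special cases show what the formula says.

- For fixed $\epsilon$ and $\ln T\ln\ln T\ll N\le T^{o(1)}$, the regret is asymptotic to $(d\ln T)^2/(N\kappa(\epsilon))$. Squared error of order $1/(Nt)$ at every time would give regret of order $(\ln T)/N$. A second logarithm is therefore unavoidable.
- For fixed $N$ and $0<M<N$, the budget that is necessary and sufficient for regret $(d/M)\ln T$, an $M$-fold speed-up over one non-private agent, is
$$\epsilon\sim\frac d2\Big(\frac1N+\frac{M}{N-M}\Big)\ln T .$$
So the logarithmic growth anticipated in [20] is real once whole streams are protected.

Several ingredients are borrowed. The threshold law that defines $\kappa$ is that of the PrivUnit mechanism [3] and its Gaussian version [1]. Drawing correlated noise before the data arrive is an idea of Ohrimenko, Wirth and Wu [21], building on [6], and our clock resembles the individual privacy filters of [11]. Sending prediction errors goes back to [24]. The lower bound combines van Trees' argument [15], the Fisher-information approach to local privacy [2, 8], and the entropy-power converse for the Gaussian CEO problem [22] and its causal version [18]. The server construction is a causal relative of the envelope constructions in [4, 12].

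## 2 PROBLEM FORMULATION

There are $N\ge2$ agents on a connected graph $G=(V,E)$. At each time $t\le T$, agent $i$ receives a sample $(x_i(t),y_i(t))$. Samples are i.i.d. across agents and times. The feature $x$ has a fixed law, and the label $y$ has conditional density $p_\theta(y|x)$. The unknown $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$. Write $\ell_\theta=\nabla_\theta\ln p_\theta(y|x)$ for the score and $|\cdot|$ for the Euclidean norm. We assume that the model is regular in the following sense.

**(A1)** The density is continuously differentiable in $\theta$. We have $\mathbb E_\theta[\ell_\theta|x]=0$, and $\mathbb E_\theta[|\ell_\theta|^4|x]$ is uniformly bounded. The Fisher information $J(\theta)=\mathbb E_\theta\,\ell_\theta\ell_\theta^\top$ is continuous and positive definite.

**(A2)** For some $c_0>0$ there is an estimator from $q$ samples that is within $q^{-1/2-c_0}$ of $\theta+(qJ(\theta))^{-1}\sum\ell_\theta$, except with probability $O(q^{-c_0})$, uniformly in $\theta$.

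The main example is $y=\theta^\top x+z$, with $x$ uniform on the unit ball and independent $z\sim\mathcal N(0,\sigma^2)$. Here $J=\mathrm{Id}/(\sigma^2(d+2))$, and least squares satisfies (A2) with $c_0=1/5$ by Chebyshev's inequality.

At each time one edge is activated uniformly at random, and its endpoints may exchange messages. Every agent then reports an estimate $\vartheta_i(t)$. Agents have independent private coins and may also use public coins. The *transcript* $\Pi$ consists of all messages and reported estimates. A protocol is *$\epsilon$-private* if
$$\Pr[\Pi\in\mathcal S\mid y]\le e^{\epsilon}\Pr[\Pi\in\mathcal S\mid y']$$
for every event $\mathcal S$ and all label arrays $y,y'$ that differ only in the stream of one agent. This is required for every value of the public variables, which are the features, the activated edges and the public coins.

Put $K=\ln T$ and $T_0=\lceil(NK)^A\rceil$, where $A$ is any sufficiently large constant depending on the model. The *regret* of agent $i$ is
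$$R_i=\sum_{t=T_0}^{T}(\vartheta_i(t)-\theta)^\top J(\theta)\,(\vartheta_i(t)-\theta).$$
In linear regression this is the cumulative excess prediction error divided by $\sigma^2$. The burn-in $T_0$ absorbs communication delays, which is why $G$ does not appear in the results.

For $\Gamma\sim\mathcal N(0,1)$, let $g(\epsilon)>0$ be the unique solution of
$$g=(e^\epsilon-1)\,\mathbb E(\Gamma-g)_+ ,\qquad\text{and set}\quad\kappa(\epsilon)=g(\epsilon)^2.\tag{1}$$
The function $\kappa$ is continuous. It satisfies $\kappa\sim\epsilon^2/(2\pi)$ as $\epsilon\to0$ and $\kappa\sim2\epsilon$ as $\epsilon\to\infty$. Define
$$R^*=\frac{dK}{N}+\frac{(dK)^2}{N\kappa(\epsilon)-dK}.$$

The model is fixed and $T\to\infty$. The quantities $N$, $G$ and $\epsilon$ may depend on $T$, subject to the following condition.

**(R)** We have $\ln N=o(K)$ and $N\kappa(\epsilon)\ge(1+c)dK$ for a fixed $c>0$. In addition, $\epsilon/\ln K\to\infty$ or $N\min(1,\epsilon^2)/(K\ln K)\to\infty$.

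Condition (R) excludes, for example, fixed $\epsilon$ with $N$ of order $\ln T$. We do not determine the regret there.

Agents know the model, $N$, $T$, $\epsilon$ and a spanning tree of $G$. To average vectors, they pass partial sums up the tree and the result down, waiting each time for the required edge. Each agent runs Algorithm 1. It has two small parameters $\eta$ and $h$, and uses $s_k=e^{kh}$ for $0\le k\le n=\lfloor K/h\rfloor$.

**Algorithm 1 (Local Learner of Agent $j$)**

1. Apply the estimator of (A2) to the first $\lceil\sqrt{T_0}\rceil$ samples. Project the result on $\Theta$ and release it by the Laplace mechanism [9] with budget $\eta\epsilon$. Let $\tilde\theta$ be the network average, projected on $\Theta$.
2. Discard those samples. From now on, work in the coordinates $\theta\mapsto((1-\eta)J(\tilde\theta))^{1/2}\theta$.
3. Let $k_0$ be the first $k$ with $s_k\ge\sqrt{T_0}$. Cut the remaining stream into blocks ending at positions $\lceil s_k\rceil$, $k\ge k_0$. Let $Y_{jk_0}$ be the estimate from the first block. For $k>k_0$, set $Y_{jk}=e^{-h}Y_{j,k-1}+(1-e^{-h})\cdot(\text{estimate from block }k)$.
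4. For $k<k_0$, obtain $Y_{jk}$ from $Y_{j,k+1}$ by adding fresh $\mathcal N(0,(s_k^{-1}-s_{k+1}^{-1})\mathrm{Id})$ noise.

The remaining budget is $\epsilon_1=(1-\eta)\epsilon$.

## 3 PRIVATE GOSSIP FILTERING

Splitting the budget among the $n$ rounds would be wasteful. Instead, each agent draws one slightly biased Brownian path in advance and spends it piece by piece. Let $Q$ be a law on $C[0,1]$ whose density with respect to Wiener measure takes values in an interval $[c_Q,e^{\epsilon_1}c_Q]$.

**Algorithm 2 (Brownian Randomizer)**

Initialization: draw a secret path $W\sim Q$ and set the clock $\tau=0$. On each input $u\in\mathbb R^d$:

1. If $\tau+|u|^2>1$ (*overflow*), replace $u$ by $0$.
2. Draw $Z\sim\mathcal N(0,\mathrm{Id})$. If $u\ne0$, replace the coordinate of $Z$ in the direction $u/|u|$ by $(W(\tau+|u|^2)-W(\tau))/|u|$.
3. Set $\tau:=\tau+|u|^2$ and output $Z$.

If $W$ were a Brownian motion with drift $\gamma$, the output would be $\gamma u$ plus standard Gaussian noise. Given such a *gain* $\gamma$, define $m,a,\nu$ by
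$$\frac{m}{1-m}+\frac1N=(1-\sqrt\eta)\frac{\gamma^2}{dK},\tag{2}$$
$$a=\frac{h}{1-m},\qquad\nu^2=\frac{(1-m)^2}{mh}.\tag{3}$$
The number $m$ is the fraction of an agent's Fisher information that becomes public. In *private gossip filtering* (PGF), each agent transmits the difference between its local estimate and a public prediction $C_{jk}$ of it.

**Algorithm 3 (Private Gossip Filtering)**

Initialization: $\mu_{j0}=\hat\theta_0=0$. Round $k=1,\dots,n$ starts once $Y_{jk}$ is available and round $k-1$ is over.

1. Agent $j$ feeds $\sqrt{s_k}\,(Y_{jk}-C_{jk})/(\gamma\nu)$ to its randomizer and obtains $Z_{jk}$.
2. It sets $\mu_{jk}=(1-a)\mu_{j,k-1}+a\,(C_{jk}+\nu Z_{jk}/\sqrt{s_k})$.
3. The network computes the average $\hat\theta_k$ of the $\mu_{jk}$. Each agent reports the latest average it has received, in the original coordinates.

There are two choices of $Q$, $\gamma$ and $C_{jk}$.

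*Large budgets* ($\epsilon/\ln N\to\infty$). Take $\gamma^2=2(1-2\eta)\epsilon_1$. Let $Q$ have density $\exp(\gamma W(\tau^*)-\gamma^2\tau^*/2)$. Here $\tau^*$ is the first time that $\gamma W(\tau)-\gamma^2\tau/2$ leaves $(-\eta\epsilon_1,(1-\eta)\epsilon_1)$, capped at $1$. The prediction is
$$C_{jk}=(1-m)\hat\theta_{k-1}+m\,\mu_{j,k-1}.\tag{4}$$

*Small budgets* ($\epsilon=O(\ln N)$). Take $\gamma=g(\epsilon_1)$. Let the density of $Q$ be proportional to $e^{\epsilon_1}$ on $\{W(1)>\gamma\}$ and to $1$ elsewhere. Set aside $n$ disjoint groups of $\lfloor\eta N/n\rfloor$ agents, called *scouts*. They skip steps 1 and 2, are left out of $\hat\theta_k$, and supply a common prediction $C_{jk}=C_k$, starting from $C_1=0$. In round $k$, each scout of group $k$ clips the coordinates of $\sqrt{s_k}(Y_{jk}-C_k)$ to $[-\lambda,\lambda]$, for a large constant $\lambda=\lambda(\eta)$. It releases the result by the Laplace mechanism with budget $\epsilon_1$. Then $C_{k+1}$ is $C_k$ plus $s_k^{-1/2}$ times the group average.

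**Theorem 3.1.** *Assume (A1), (A2) and (R). With a suitable choice of variant and parameters, PGF is $\epsilon$-private on every connected graph, and for every fixed $\alpha>0$,*
$$\sup_{\theta\in\Theta}\ \Pr{}_\theta\big[\max_iR_i>(1+\alpha)R^*\big]\to0 .$$

**Theorem 3.2.** *Assume (A1) and (R), and fix $0<\alpha<1$. No sequence of $\epsilon$-private protocols satisfies*
$$\sup_{\theta\in\Theta}\ \Pr{}_\theta\big[R_1>(1-\alpha)R^*\big]\to0 .$$
*This holds even if every agent may broadcast arbitrary messages at every step.*

The proof of Theorem 3.1 uses only (A2) and the moment conditions on $\ell_\theta$. It therefore also applies to regression with the bounded noise of [20], of known variance $\sigma^2$, with $xz/\sigma^2$ in place of $\ell_\theta$.

## 4 COMPARISON WITH A TRUSTED SERVER

Suppose now that a server sees each sample as it arrives and reports one estimate at each time. Only the reported estimates form the transcript. Privacy and regret are defined as before.

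**Theorem 4.1.** *Assume (A1), (A2), $\epsilon/\ln K\to\infty$ and $(1+c)dK/2\le N\epsilon\le dK$. Then the optimal regret of an $\epsilon$-private server, in the sense of Theorems 3.1 and 3.2, is*
$$R^*_{\rm server}=\frac{dK}{N}+\frac1N\cdot\frac{(dK)^2}{2N\epsilon-dK}.$$

In this range $\kappa\sim2\epsilon$, so decentralization multiplies the privacy term by $(1+o(1))N$. The server we construct is not claimed to be computationally efficient.

## 5 PROOFS

Throughout, we fix a small $\eta$, then take $h$ small enough in terms of $\eta$, and then let $T\to\infty$. Constants in $O(\eta)$ depend only on the model and $c$. Other constants may also depend on $\eta$. "With high probability" means with probability tending to one, uniformly in $\theta$.

### 5.1 Gaussian approximation

**Lemma 5.1.** *A block of $q$ samples can be coupled with $\zeta\sim\mathcal N(0,\mathrm{Id})$, independent of the features, so that*
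$$\mathbb E\,\Big|(qJ(\theta))^{-1/2}\sum\ell_\theta-\zeta\Big|^2=O(q^{-1/20})\quad\text{uniformly in }\theta .$$

*Proof.* We use Yurinskii's coupling [23, Ch. 10]. Let $L$ be a sum of independent centered vectors in $\mathbb R^d$ whose third absolute moments add up to $\beta$. For any $x>0$, it can be coupled with a centered Gaussian $L'$ of the same covariance so that $\Pr[|L-L'|>3x]=O(p(1+|\ln p|))$, where $p=\beta d/x^3$.

Apply this to $L=\sum\ell_\theta$, conditionally on the features, with $x=q^{2/5}$. Both vectors have fourth moments $O(q^2)$, so Cauchy–Schwarz gives $\mathbb E|L-L'|^2=O(q^{19/20})$. Write $L'=\Sigma^{1/2}\zeta$, where $\Sigma$ is the conditional covariance. This is a sum of $q$ bounded i.i.d. matrices with mean $J$. Hence $\mathbb E\|\Sigma^{1/2}-(qJ)^{1/2}\|^2\le\mathbb E\|\Sigma-qJ\|=O(\sqrt q)$. ∎

### 5.2 Proof of Theorem 3.1

Replace $\epsilon$ by $\min(\epsilon,K/\eta)$. This changes $R^*$ by a factor $1+O(\eta)$ and keeps $m$ bounded away from $1$. Passing to subsequences, we may assume that $\epsilon/\ln N\to\infty$ or $\epsilon=O(\ln N)$. In the second case, either alternative in (R) gives
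$$N\min(1,\epsilon^2)/(K\ln K)\to\infty .\tag{5}$$

By continuity and the asymptotics of $\kappa$, the ratio $\gamma^2/\kappa(\epsilon)$ is arbitrarily close to $1$ when $\eta$ is small and $T$ is large. By (2),
$$\frac{dK}{Nm}=\frac{dK}N+\frac{(dK)^2}{(1-\sqrt\eta)N\gamma^2-dK}.$$
It therefore suffices to prove privacy and to show that $\max_iR_i\le(1+O(\eta))\,dK/(Nm)$ with high probability. A diagonal choice of $\eta,h\to0$ then gives the theorem.

**Privacy.** Fix the labels, and condition on the releases in step 1 of Algorithm 1. Suppose first that the path of agent $j$ had Wiener law. Each piece of the path is fresh, and its length is decided before it is read. Every $Z_{jk}$ is then standard Gaussian and independent of the past. Agent $j$ affects the rest of the transcript only through the $Z_{jk}$, so the law of the transcript does not depend on its labels.

Changing the law of this path to $Q$ multiplies the probability of every event by a factor in $[c_Q,e^{\epsilon_1}c_Q]$. This gives $\epsilon_1$-privacy. Both choices of $Q$ have such a density. A scout makes a single $\epsilon_1$-private release. Adding the initial $\eta\epsilon$ gives $\epsilon$.

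**Reduction to Gaussian data.** Since $N\epsilon^2\to\infty$, we have $\tilde\theta\to\theta$ in probability. Condition on $\tilde\theta$ being close to $\theta$. In the new coordinates, $\mathrm{Id}\preceq J(\theta)\preceq(1+O(\eta))\mathrm{Id}$ and $|\theta|=O(1)$.

Put $O_{jk}=\sqrt{s_k}(Y_{jk}-\theta)$. There are at most $N(n+1)$ blocks, each of size $\Omega(h\sqrt{T_0})$. Apply (A2) and Lemma 5.1 to each. For large $A$, Markov's inequality and a union bound show that, with high probability,
$$\max_{j,k}|O_{jk}-O^*_{jk}|\le 1/(NK).\tag{6}$$
Here the $O_j^*$ are independent centered Gaussian sequences. Their covariance is dominated by that of the stationary sequence with
$$\mathbb E\,O_kO_l^\top=e^{-h|k-l|/2}\,\mathrm{Id}.\tag{7}$$
Indeed, when $J=\mathrm{Id}$, steps 3 and 4 of Algorithm 1 give the Gaussian parts of $Y_{jk}$ and $Y_{jl}$ covariance $\mathrm{Id}/s_{\max(k,l)}$. A larger $J$ only reduces the covariance matrix.

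Each averaging takes at most $N^3$ steps in expectation. With high probability the total delay over all rounds is therefore $O(\sqrt{T_0})$, and
$$\max_iR_i\le(1+O(\eta))\,h\sum_{k:\ s_k\ge T_0/2}s_k|\hat\theta_k-\theta|^2.\tag{8}$$

**The ideal filter.** Suppose that the randomizer returned $\gamma u+\xi_{jk}$, with i.i.d. standard Gaussian $\xi_{jk}$ independent of the data. Then $C_{jk}$ cancels in step 2 of Algorithm 3, and $P_{jk}=\sqrt{s_k}(\mu_{jk}-\theta)$ obeys
$$P_k=bP_{k-1}+a(O_k+\nu\xi_k),\qquad b=(1-a)e^{h/2}\le e^{-h/2}.\tag{9}$$

Consider the stationary solution driven by (7). In each coordinate,
$$\mathbb E\,O_kP_k=(1-a)\,\mathbb E\,O_kP_k+a,\qquad(1-b^2)\,\mathbb EP_k^2=2a-a^2+h/m .$$
Since $1-b^2=h\frac{1+m}{1-m}+O(h^2)$, we get
$$\mathbb E\,O_kP_k=1,\qquad\mathbb EP_k^2=\frac{1+O(h)}m .\tag{10}$$
Thus $O_k-mP_k$ has variance $1-m+O(h)$, and its covariance with $P_k$ is $O(h)$.

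The filter (9) has $\ell^2$ gain at most $a/(1-b)=O(1)$. The covariance matrices of the sequences $O$ and $P$ therefore have operator norms $O(1/h)$ and $O(1/(mh))$. Normalized sums of independent copies of $(O,P)$ have the same law as $(O,P)$.

Let $D_k$ be a linear combination of a bounded number of such sequences, evaluated at $k$ or $k-1$. Suppose that it has stationary variance $v$ per coordinate and that each term has variance $O(v)$. Its covariance matrix then has norm $O(v/h)$. A centered Gaussian vector $X$ with covariance $\Sigma$ satisfies $\Pr[|X|>\sqrt{\operatorname{tr}\Sigma}+x]\le e^{-x^2/(2\|\Sigma\|)}$. Hence
$$\sum_{k\le n}|D_k|^2\le(1+O(\eta))\,dnv\quad\text{except with probability }e^{-\Omega(K)}.\tag{11}$$

When $v=\Omega(1)$, this bound transfers to the algorithm's sequences on the event (6), for four reasons.

- Starting (9) from zero instead of stationarity changes $\sqrt{\operatorname{tr}\Sigma}$ and $\|\Sigma\|^{1/2}$ by $O(\sqrt{v/h})$.
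- Replacing (7) by $O^*$ reduces $\Sigma$.
- The initial value $P_0=-\theta$ adds a sequence of squared norm $O(1/h)=o(n)$.
- The error in (6) adds a sequence of squared norm $O(n/(NK)^2)$.

The bound also transfers to the sum in (8). There $D_k$ is the average $\bar P_k$ over agents, and $v=(1+O(h))/(Nm)$. The initial value is negligible because $b^{2k}\le2/T_0$ in that sum. So the ideal filter has regret at most $(1+O(\eta))\,dK/(Nm)$ with high probability. It remains to compare each variant with it.

**Large budgets.** By Girsanov's theorem, $W(\tau)=B(\tau)+\gamma\min(\tau,\tau^*)$ for a standard Brownian motion $B$. Before $\tau^*$,
$$\gamma W(\tau)-\gamma^2\tau/2=\gamma B(\tau)+(1-2\eta)\epsilon_1\tau .$$
So $\tau^*<1$ requires $\gamma\max_{[0,1]}|B|\ge\eta\epsilon_1$, which has probability at most $4e^{-\eta^2\epsilon_1/4}=o(1/N)$. With high probability, the run therefore agrees with an ideal run until the first overflow.

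In the ideal run, let $D_{jk}=\sqrt{s_k}(Y_{jk}-C_{jk})$. By (4),
$$D_{jk}=e^{h/2}\big[O_{j,k-1}-mP_{j,k-1}-(1-m)\bar P_{k-1}\big]+\big[O_{jk}-e^{h/2}O_{j,k-1}\big].$$
The last bracket has stationary variance $O(h)$. By (10), the stationary variance of $D_{jk}$ is
$$v=(1+O(\sqrt h))\Big[1-m+\frac{(1-m)^2}{Nm}\Big].$$
Apply (11) to every agent, using $\ln N=o(K)$. By (2) and (3), every clock ends at
$$\frac{\sum_k|D_{jk}|^2}{\gamma^2\nu^2}\le(1+O(\eta))\frac{dK}{\gamma^2}\Big[\frac m{1-m}+\frac1N\Big]=(1+O(\eta))(1-\sqrt\eta)<1 .$$
Hence, with high probability, there is no overflow and the run is ideal.

**Small budgets.** Here $m\to0$, because $\epsilon=o(K)$. Put $e_k=\sqrt{s_k}(C_k-\theta)$, so that $|e_1|\le r_0$ for a constant $r_0\ge1$.

The data of group $k$ are independent of $C_k$. If $|e_k|\le r_0$ and $\lambda$ is large, the clipped value of $O^*_{jk}-e_k$ has mean within $\eta/4$ of $-e_k$. By Bernstein's inequality and (5), the noisy group average of these values is within $\eta/4$ of its mean, except with probability
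$$O\big(e^{-\Omega(N\min(1,\epsilon^2)/n)}\big)=o(1/n).$$
Clipping is 1-Lipschitz, so (6) and induction give $|e_k|\le\eta$ for all $k\ge2$ with high probability.

For the other agents, $D_{jk}=O_{jk}-e_k$. By (11), $\sum_k|D_{jk}|^2\le(1+O(\eta))dn$ for all of them with high probability. Their clocks then end below $(1+O(\eta))(1-\sqrt\eta)/(1-m)<1$.

The inputs to the randomizers now depend only on the local estimates and the scouts' noise. Condition on these. A path with law $Q$ can be written as
$$W(\tau)=B(\tau)+\tau\,(X-B(1)).$$
Here $B$ is a standard Brownian motion, and $X$ is independent of $B$ with density proportional to $\varphi(x)(1+(e^{\epsilon_1}-1)\mathbf 1_{x>\gamma})$, where $\varphi$ is the standard normal density. Equation (1) says that $\mathbb EX=\gamma$. Integration by parts gives $\mathbb EX^2=1+\gamma\,\mathbb EX$, so $X$ has variance $1$. On input $u_{jk}$, the output is therefore
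$$Z_{jk}=(\gamma+\omega_j)u_{jk}+\xi_{jk},\qquad\omega_j=X_j-\gamma-B_j(1).$$
The $\xi_{jk}$ are i.i.d. standard Gaussian. The $\omega_j$ are independent across agents, with mean $0$ and variance $2$.

Thus $\bar P$ is the ideal process for $N'\ge(1-\eta)N$ agents, plus the response of (9) to the extra input $\sum_j\omega_jD_{jk}/(N'\gamma)$. This response has expected squared norm $O(n/(N\gamma^2))$. The main term $dn/(N'm)$ is larger by a factor $\Omega(K)$. Markov's inequality and the triangle inequality finish the proof. ∎

### 5.3 Proof of Theorem 3.2

Suppose that $R_1\le r:=(1-\alpha)R^*$ with high probability. By (R), $r=O(K)$.

Give $\theta$ a smooth prior $\pi$ with finite Fisher information, supported in a small ball inside $\Theta$. After a linear change of coordinates, $(1-\eta)\mathrm{Id}\preceq J(\theta)\preceq\mathrm{Id}$ on that ball.

In this proof, put $T_1=\max(T_0,(NK)^{40})$, $s_k=T_1e^{kh}$, $n=\lfloor\ln(T/T_1)/h\rfloor$ and $\delta=1-e^{-h}$. Then $nh\sim K$. Cut each stream into blocks ending at $\lfloor s_1\rfloor,\dots,\lfloor s_n\rfloor$. Their lengths are, up to rounding, $\Delta_1=s_1$ and $\Delta_k=\delta s_k$ for $k\ge2$.

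Apply Lemma 5.1 independently to each block, obtaining $\zeta_j=(\zeta_{j1},\dots,\zeta_{jn})$ for agent $j$. Put $B_{jk}=\sum_{l\le k}\sqrt{\Delta_l}\,\zeta_{jl}$. The sum $L_{jk}$ of the scores of agent $j$ through block $k$ satisfies
$$\mathbb E|L_{jk}-J(\theta)^{1/2}B_{jk}|^2=o(s_k/N).\tag{12}$$

Let $\mathcal F_0$ be generated by $\theta$ and the public variables. Let $\mathcal F_k$ also contain the transcript through block $k$. We use two structural facts.

- The variables $\zeta_{jl}$ with $l>k$ are independent of $\mathcal F_k$ and the earlier $\zeta$'s, jointly.
- Given $\mathcal F_k$, the private variables of different agents (labels, coins and $\zeta_j$) are independent. This is true for $k=0$. It is preserved by each message or report, which is a function of what is already known and one agent's variables.

Define
$$m_{jk}=\frac{\mathbb E\,\big|\mathbb E[B_{jk}\mid\mathcal F_k]\big|^2}{d\,s_k}\in[0,1],$$
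and let $\bar m$ be the average over $j$ and $k$. We bound $\bar m$ once from below and twice from above.

**Step 1: small regret forces large $\bar m$.** Let $\hat\theta_k$ be the average of $\vartheta_1(t)$ over $s_{k-1}<t\le s_k$, and let $e_k=\sqrt{s_k}(\hat\theta_k-\theta)$. By convexity, with high probability,
$$\sum_k|e_k|^2\le dnv,\qquad v:=\frac{r}{(1-2\eta)\,\delta\,dn}=O(1).$$
Let $\psi$ clip each coordinate to $[-\sqrt{v/\eta},\sqrt{v/\eta}]$. Averaged over $k$ and coordinates, the probability of clipping is at most $\eta+o(1)$. The averaged second moment of a coordinate of $\psi(e_k)$ is at most $(1+o(1))v$.

Integration by parts in $\theta$, with data and coins held fixed, gives
$$\mathbb E\,\#\{\text{unclipped coordinates of }e_k\}=s_k^{-1/2}\,\mathbb E\Big\langle\psi(e_k),\ \nabla\ln\pi(\theta)+\sum_jL_{jk}\Big\rangle .$$
Since $e_k$ is $\mathcal F_k$-measurable, we may replace $L_{jk}$ by $\hat L_{jk}=\mathbb E[L_{jk}|\mathcal F_k]$. For $i\ne j$, conditional independence gives
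$$\mathbb E\langle\hat L_{ik},\hat L_{jk}\rangle=\mathbb E\langle L_{ik},L_{jk}\rangle=0 .$$
By (12), the $L^2$ norm of $s_k^{-1/2}(\nabla\ln\pi+\sum_j\hat L_{jk})$ is therefore at most $(d\sum_jm_{jk})^{1/2}+o(1)$.

Summing over $k$ and applying Cauchy–Schwarz,
$$1-\eta-o(1)\le\sqrt{(1+o(1))v}\,\big(\sqrt{N\bar m}+o(1)\big).$$
Hence
$$r\ge(1-O(\eta))\,\frac{dK}{N\bar m}.\tag{13}$$

**Step 2: privacy limits the posterior mean.** Given $\mathcal F_0$, the laws of the transcript under any two values of $\zeta_j$ are within a factor $e^\epsilon$. Indeed, they are mixtures over the labels of agent $j$, and the other agents' data are independent of $\zeta_j$. By Bayes' rule, the density $f$ of $\zeta_j$ given $\mathcal F_n$, relative to the standard Gaussian, takes values in some interval $[c_f,e^\epsilon c_f]$.

Let $\Gamma$ be any unit linear functional of a standard Gaussian vector, and let $g=g(\epsilon)$. By (1),
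$$\mathbb E[(\Gamma-g)f]\le c_f\big[e^\epsilon\,\mathbb E(\Gamma-g)_+-\mathbb E(g-\Gamma)_+\big]=0 .$$
So the martingale $M_k=\mathbb E[\zeta_j|\mathcal F_k]$ satisfies $|M_n|^2\le\kappa(\epsilon)$.

The blocks $M_{kl}$ of $M_k$ vanish for $l>k$. Hence $\hat B_k=\mathbb E[B_{jk}|\mathcal F_k]=\sum_{l\le n}\sqrt{\Delta_l}\,M_{kl}$ is also a martingale, with $\hat B_0=0$. By Cauchy–Schwarz, $|\hat B_k-\hat B_{k-1}|^2\le s_k|M_k-M_{k-1}|^2$. Orthogonality of increments and summation by parts give
$$\kappa(\epsilon)\ge\sum_k\frac{\mathbb E|\hat B_k|^2-\mathbb E|\hat B_{k-1}|^2}{s_k}\ge d\,\delta\sum_km_{jk}.$$
Averaging over agents,
$$\bar m\le(1+O(\eta))\,\frac{\kappa(\epsilon)}{dK}.\tag{14}$$

**Step 3: privacy limits information.** Here $\Pi$ is the transcript through block $n$, and all mutual informations are conditional on the public variables. Changing all labels changes the law of $\Pi$ by a factor of at most $e^{N\epsilon}$. Since the $\zeta_j$ are independent given $\theta$,
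$$N\epsilon\ge I(\theta,\zeta;\Pi)\ge I(\theta;\Pi)+\sum_jI(\zeta_j;\Pi\mid\theta).$$

With high probability, $\theta$ lies within $T^{-1/2+o(1)}$ of $\hat\theta_n$. Any ball of this radius has prior mass at most $T^{-d/2+o(1)}$. Data processing for relative entropy gives $I(\theta;\Pi)\ge(1-o(1))\,dK/2$.

Fix $j$, write $H$ for differential entropy, and define $p_k$ by
$$H(B_{jk}\mid\mathcal F_k)=\tfrac d2\ln(2\pi e\,s_kp_k).$$
The Gaussian maximizes entropy at a given second moment [7], so $p_k\le1-m_{jk}$.

The conditional entropy power inequality [10] states that $e^{2H(\cdot|\mathcal F)/d}$ is superadditive for sums of vectors that are independent given $\mathcal F$. For $k\ge2$ it gives
$$H(B_{jk}\mid\mathcal F_{k-1})\ge\tfrac d2\ln\big(2\pi e\,s_k[(1-\delta)p_{k-1}+\delta]\big).$$
Also $H(B_{j1}|\mathcal F_0)=\frac d2\ln(2\pi e\,s_1)$. By the chain rule,
$$\begin{aligned}I(\zeta_j;\Pi\mid\theta)&\ge\sum_k\big[H(B_{jk}|\mathcal F_{k-1})-H(B_{jk}|\mathcal F_k)\big]\\&\ge\frac d2\Big[\sum_{k<n}\ln\Big(1-\delta+\frac\delta{p_k}\Big)+\ln\frac1{p_n}\Big]\ge\frac d2\sum_k\ln\Big(1+\frac{\delta\,m_{jk}}{1-m_{jk}}\Big).\end{aligned}$$
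The last summand is convex in $m_{jk}$. With $U=\bar m/(1-\bar m)$, Jensen's inequality gives
$$N\epsilon\ge(1-o(1))\frac{dK}2+\frac{dNn}{2}\ln(1+\delta U).\tag{15}$$

**Conclusion.** Pass to a subsequence on which one of three cases holds.

- If $\epsilon$ is bounded, then (R) gives $R^*\sim(dK)^2/(N\kappa)$. Combine (13) with (14).
- If $\epsilon>K/\eta$, then $R^*\le(1+O(\eta))\,dK/N$. Combine (13) with $\bar m\le1$.
- If $\epsilon\to\infty$ and $\epsilon\le K/\eta$, then (15) shows that $\delta U=O(h/\eta)$, so the logarithm can be linearized. Using $\kappa\sim2\epsilon$ and (R), we get $U\le(1+O(\eta))\big(\frac\kappa{dK}-\frac1N\big)$. Substitute $1/\bar m=1+1/U$ in (13).

In each case $r\ge(1-O(\eta))R^*$, which is a contradiction for small $\eta$. ∎

### 5.4 Proof of Theorem 4.1

The assumptions imply $N=o(K)$.

**Lower bound.** Repeat Section 5.3 with the single process $B_k=N^{-1/2}\sum_jB_{jk}$. Define $m_k$, $\bar m$ and $U$ from it. The errors in (12) are centered and independent given $\theta$. So $\mathbb E[\sum_jL_{jk}|\mathcal F_k]$ has $L^2$ norm at most $\sqrt{Nds_km_k}+o(\sqrt{s_k})$, and (13) follows without conditional independence.

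Step 3 now has one entropy term instead of $N$, and gives
$$N\epsilon\ge(1-o(1))\frac{dK}2+\frac{dn}2\ln(1+\delta U).$$
Thus $U\le(1+O(\eta))(2N\epsilon/(dK)-1)$. By (13), $r\ge(1-O(\eta))R^*_{\rm server}$.

**An ideal server.** Return to the notation of Section 5.2. The server runs Algorithm 1 for every agent. Define $U\in(0,1]$ and $m$ by
$$1+U=(1-\sqrt\eta)\frac{2N\epsilon_1}{dK},\qquad m=\frac U{1+U}.$$
Take $a,\nu$ from (3), so that $\nu^{-2}=hU(1+U)$. Write $Y_k^S$ for the average of $Y_{jk}$ over a set $S$ of agents.

The ideal server draws $z_k=Y^V_k+\nu(Ns_k)^{-1/2}\xi_k$ and reports $\mu_k=(1-a)\mu_{k-1}+az_k$, with $\mu_0=0$. After scaling by $\sqrt N$, this is the filter (9). With high probability its regret is at most $(1+O(\eta))\,dK/(Nm)$, and the ratio of this bound to $R^*_{\rm server}$ tends to $1$ as $\eta\to0$. Let $p_\emptyset(z_{\le k})$ be the density of its draws, given the local estimates.

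**Imitating it without some agents.** Let $S$ be a nonempty set of agents and put $w=|S|/N$. Define $U_S>0$ by $U_S(1+U_S)=wU(1+U)$, and set $m_S=U_S/(1+U_S)$. The noise level that (3) assigns to $m_S$ is $\nu_S=\nu/\sqrt w$.

From $z_k$ and the data outside $S$, one can compute $Y^S_k+\nu_S(|S|s_k)^{-1/2}\xi_k$. Let $\mu_k^S$ be the output of the filter with parameter $m_S$ on this sequence. Define
$$\theta_k^S=\frac{(1-w)Y_k^{V\setminus S}+wm_S\,\mu^S_k}{1-w+wm_S},\qquad C^S_k=(1-m_S)\theta^S_{k-1}+m_S\,\mu^S_{k-1}.$$
Let $p_S$ be the density of the draws when $Y^S_k$ is replaced by $C^S_k$ in the mean of $z_k$. It does not depend on the local estimates of the agents in $S$.

With $D_k=\sqrt{|S|s_k}\,(Y^S_k-C_k^S)$, the ideal run satisfies
$$\ln\frac{p_\emptyset}{p_S}(z_{\le n})=\sum_k\frac{|D_k|^2}{2\nu_S^2}+\sum_k\frac{\langle D_k,\xi_k\rangle}{\nu_S}.\tag{16}$$
By (10), the stationary variance of $D_k$ is $1+O(\sqrt h)$ times
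$$1-m_S+\frac{w(1-m_S)^2}{1-w+wm_S}=\frac1{1+U_S-w}\le\frac1U .$$
The inequality uses $U_S\ge wU$ and $U\le1$.

Apply (11) to all $2^N=e^{o(K)}$ sets $S$. The initial values now contribute $O(N/h)=o(n)$. With high probability, the first sum in (16) is at most
$$(1+O(\eta))\frac{dK}2\,w(1+U)\le\big(1-\tfrac34\sqrt\eta\big)\epsilon_1|S|\quad\text{for every }S .$$

The second sum is a conditionally Gaussian martingale whose predictable variation is twice the first sum. The probability that it exceeds $\frac14\sqrt\eta\,\epsilon_1|S|$ while the first sum obeys this bound is at most $e^{-\eta\epsilon_1|S|/64}$. These probabilities add up to $o(1)$, since $\epsilon\gg\ln N$. With $\epsilon'=(1-\sqrt\eta/2)\epsilon_1$, we conclude that with high probability
$$p_\emptyset(z_{\le n})\le e^{\epsilon'|S|}\,p_S(z_{\le n})\quad\text{for every }S.\tag{17}$$

**Making the server private.** Let $\beta=K^{-2}$, and define
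$$f_S=\min_{S'\supseteq S}e^{\epsilon'|S'\setminus S|}p_{S'},\qquad q_k=(1-\beta)^k\sum_{S\subseteq V}\beta^{|S|}(1-\beta)^{N-|S|}f_S(z_{\le k}).$$
Then $q_0=1$, and $q_k$ depends only on the local estimates through round $k$. The integral of a minimum is at most the minimum of the integrals, so $\int q_k\,dz_k\le(1-\beta)q_{k-1}$. The actual server draws $z_k$ from the sub-probability density $q_k/q_{k-1}$. With the remaining probability, it stops updating its estimate for good.

Fix an agent $j$, and let $q_k^j$ be the part of $q_k$ that comes from sets containing $j$. It does not depend on $Y_j$. For $j\notin S$ we have $f_S\le e^{\epsilon'}f_{S\cup\{j\}}$, so
$$q^j_k\le q_k\le(1+e^{\epsilon'}/\beta)\,q_k^j .$$
A complete run has density $q_n$. A run that stops in round $k$ has density between $\beta q_{k-1}$ and $q_{k-1}$. The privacy loss is therefore at most $\epsilon'+\ln(2/\beta^2)$, which is below $\epsilon_1$ because $\epsilon\gg\ln K$.

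Finally, on the event (17) we have $f_\emptyset=p_\emptyset$, and so
$$q_n\ge(1-\beta)^{n+N}p_\emptyset=(1-o(1))\,p_\emptyset .$$
The actual server thus inherits the regret bound of the ideal one. ∎
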